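# Near-Optimal Physical Sorting with Any Number of Rows and Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colored mobile agents start on the bottom row of a grid with $h\ge2$ rows. They move simultaneously, and only into empty cells. We want to sort them by color, packed against the two ends of the grid, as quickly as possible. Rabinovich, Amir and Bruckstein found the optimal makespan for two rows and two colors, and asked about more rows and more colors.

For every number of rows and colors, we give an explicit lower bound and a polynomial-time algorithm that exceeds it by at most three steps on every instance, and by at most two steps when $h=2$. The bound has one form for two rows, one for three, and one for four or more. For $h\neq3$ the additive constants are the best possible for this bound, and the result also holds for arbitrary distinct target columns.

**Keywords:** physical sorting, multi-agent path finding, makespan, odd-even transposition sort

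## 1. Introduction

A line of mobile agents has to be put in order, and some empty rows next to it are available for passing. How long does the task take, and how much time does each additional row save?

Rabinovich, Amir and Bruckstein [1] settled the case of two rows and two colors, where blue agents go to the left end and red agents to the right end. Their main theorem concerns *normal* configurations, in which the leftmost agent is red and the rightmost is blue. It gives the optimal makespan as $f_{max}+\mathcal V$, where $f_{max}$ is an explicit count and $\mathcal V\in\{0,1\}$. Their algorithm assigns each color its own row, which is impossible once there are more colors than rows. Their lower bound uses the fact that two passing agents block the whole grid, which fails when there is a third row. They list both extensions as open.

In this work we treat the two extensions together, keeping the assumption that all agents start on the bottom row. Let $d$ be the largest horizontal distance that some agent must travel. When two groups of agents must pass through each other, let $f^+$ and $f^-$ be the times they would need in single file (Definition 4.2). Our main result, Theorem 4.4, is the following, for any number of colors. The inner maxima range over all such pairs of groups.

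| Rows | Lower bound $F_h$ | Makespan achieved | Target columns |
|---|---|---|---|
| $h=2$ | $\max\{d,\ \max\max(f^+,f^-)\}$ | at most $F_2+2$ | any distinct columns |
| $h=3$ | $\max\{d,\ \max\min(f^+,f^-)\}$ | at most $F_3+3$ | packed against the ends |
| $h\ge4$ | $d$ | at most $d+3$ | any distinct columns |

Roughly, on two rows both groups must form a single file, on three rows one of them must, and on four rows neither must.

For normal red-blue configurations $F_2$ equals $f_{max}$. In that case [1] remains sharper on two rows, since it also determines the additive term. We determine the optimum only within the ranges in the table.

The value of a third row depends strongly on the instance. For $\Delta$ red agents followed by one blue agent and $\Delta$ empty columns, it lowers the makespan from about $2\Delta$ to about $\Delta$. If the bottom row is full, it never saves more than two steps, whatever the colors (Corollary 6.9). A full row of $\Delta$ red and then $\Delta$ blue agents takes about $2\Delta$ steps on two or three rows, and about $\Delta$ steps on four.

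## 2. Related Work

The closest work is [1]. We use its motion model, and its idea of following the $i$th agent of a group in left-to-right order instead of a particular agent.

Routing permutations by parallel swaps was introduced by Alon, Chung and Graham [2]. For a path with a token on every vertex, Kawahara, Saitoh and Yoshinaka [3, Theorem 19] showed that odd-even transposition sort is within one round of optimal. Our two-row algorithm builds on this sorting method. Their guarantee does not carry over directly, because physical agents can share a column and can advance together. For example, shifting a long block by one column takes two physical steps, while the number of swap rounds grows with the length of the block.

Grid routing has also been studied in a more permissive model, where an agent may enter a cell as it is being vacated. There, Demaine et al. [4] obtain a constant-factor approximation of the makespan. Guo and Yu [5] simulate odd-even sorting on full grids with a constant-factor slowdown, and reorder $m$ agents on two rows in $m+o(m)$ steps by merging. Our guarantees are additive and hold instance by instance.

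We use several standard tools: padding with virtual agents (as in [5]), the zero-one principle [6, Section 5.3.4], and the last-passage recursion for exclusion processes. Lemma 6.5 is a variant of the classical monotonicity of networks of adjacent comparators [7]. All the forms we need are proved below.

## 3. Model

The grid has columns $1,\dots,m$ and rows $1,\dots,h$, with $h\ge2$. At time $0$, there are $n\ge1$ colored agents in distinct cells of row $1$. Step $t$ leads from time $t-1$ to time $t$. In each step an agent either waits or moves to a horizontally or vertically adjacent cell that was empty when the step began. No two agents may enter the same cell.

**Definition 3.1.** A *pattern* is a set of $n$ *target columns*, each with a color, such that every color has as many target columns as agents. It is *achieved* when every target column contains one agent of its color, in any row. A pattern is *packed* if the non-target columns are consecutive, or if there are none.

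*Sorting* $k$ colors means achieving the packed pattern that places colors $1,\dots,j$ in order against the left end and colors $j+1,\dots,k$ in order against the right end, for a given $0\le j\le k$. Giving each agent its own color yields general permutations.

The *makespan* of a schedule is the first time at which the pattern is achieved, and $\mathrm{OPT}_h$ is the least possible makespan on $h$ rows. For red-blue sorting, [1] also accepts final configurations with several agents of one color in a column. Our bounds hold under that convention too (Observation 4.10).

We write $z^+=\max(z,0)$. All congruences are modulo $2$.

## 4. A lower bound for any number of rows

In this section we define $F_h$, state the main theorem and prove its lower bound. The next two sections give the algorithms.

**Definition 4.1.** Let $s(A)$ be the initial column of agent $A$. If $A$ is the $i$th agent of its color from the left, its *goal* $g(A)$ is the $i$th target column of that color from the left. Let $d=\max_A|g(A)-s(A)|$.

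A schedule is free to send $A$ to a different target column of its color.

**Definition 4.2.** For nonempty sets of agents $X$ and $Y$, let
$$f^+(X)=\min_X g-\max_X s+2(|X|-1),\qquad f^-(Y)=\min_Y s-\max_Y g+2(|Y|-1).$$
The pair $(X,Y)$ is *opposed* if $\max_X s<\min_Y s$ and $\max_Y g<\min_X g$.

The factor $2$ appears because agents moving at full speed in one row are at least two columns apart.

**Definition 4.3.** With inner maxima taken over opposed pairs, and omitted if there are none, let
$$F_2=\max\Big\{d,\ \max_{(X,Y)}\max\big(f^+(X),f^-(Y)\big)\Big\},$$
$$F_3=\max\Big\{d,\ \max_{(X,Y)}\min\big(f^+(X),f^-(Y)\big)\Big\}.$$
For $h\ge4$, let $F_h=d$.

**Theorem 4.4.** *Let agents of any number of colors start on the bottom row.*

*(a) For every pattern, $F_2\le \mathrm{OPT}_2\le F_2+2$.*

*(b) For every packed pattern, $F_3\le \mathrm{OPT}_3\le F_3+3$. The lower bound holds for all patterns.*

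*(c) For every pattern and every $h\ge4$, $d\le \mathrm{OPT}_h\le d+3$.*

*The values $F_h$, and schedules meeting the upper bounds, can be computed in time polynomial in $m$. The constants in (a) and (c) cannot be lowered, even for sorting.*

For $0\le c,\theta\le m$, define
$$R(c,\theta)=\{A: s(A)\le c,\ g(A)>\theta\},\qquad L(c,\theta)=\{A: s(A)>c,\ g(A)\le\theta\},$$
and let $r(c,\theta)$ and $\ell(c,\theta)$ be their sizes. If both sets are nonempty, they are opposed. Whenever the set in question is nonempty,
$$f^+(R(c,\theta))\ge\theta-c+2r(c,\theta)-1,\qquad f^-(L(c,\theta))\ge c-\theta+2\ell(c,\theta)-1.\tag{4.1}$$

In an opposed pair we may enlarge $X$ to $R(\max_X s,\min_X g-1)$ and $Y$ to $L(\min_Y s-1,\max_Y g)$. The pair stays opposed and neither value decreases. So only $O(m^4)$ pairs are needed to compute $F_h$.

Since $\max_X s\ge|X|$ and $\min_X g\le m-|X|+1$, we have $f^+(X)\le m-1$. The same holds for $f^-$, so
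$$F_h\le m-1.\tag{4.2}$$

An agent *visits* $(x,t)$ if it is in column $x$ at time $t$ or at time $t+1$. A cell cannot hold different agents at consecutive times, which gives the following.

**Observation 4.5.** *At most $h$ agents visit any $(x,t)$.*

For the next three lemmas, fix a schedule of $T$ steps, integers $a<a'$ and $b'<b$, and two groups of agents:

- $p\ge1$ *rightbound* agents, which start in columns $\le a$ and end in columns $\ge b$;
- $q\ge1$ *leftbound* agents, which start in columns $\ge a'$ and end in columns $\le b'$.

Let $\rho_1(t)\ge\dots\ge\rho_p(t)$ be the columns of the rightbound agents at time $t$, and let $\beta_1(t)\le\dots\le\beta_q(t)$ be those of the leftbound agents. As in [1], we call $\rho_i$ and $\beta_j$ *labels*. A label changes by at most $1$ per step. It *visits* $(x,t)$ if it equals $x$ at time $t$ or $t+1$.

**Lemma 4.6.** *At most $h$ labels visit any $(x,t)$.*

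*Proof.* Let $i$ and $i'$ be the least and greatest indices of rightbound labels that visit $(x,t)$, if there are any. At one of the times $t,t+1$, at least $i'$ rightbound agents are in columns $\ge x$. At one of these times, at most $i-1$ are in columns $>x$. So at least $i'-i+1$ rightbound agents are in a column $\ge x$ at one of the times and in a column $\le x$ at one of the times. Each of them visits $(x,t)$. The same count applies to the leftbound group, and Observation 4.5 completes the proof. ∎

Let $M_{ij}$ be the first time at which $\rho_i\ge\beta_j$, so that $1\le M_{ij}\le T$. Put
$$u_{ij}=M_{ij}-\rho_i(M_{ij}),\qquad w_{ij}=M_{ij}+\beta_j(M_{ij}).$$
The quantities $t-\rho_i(t)$ and $t+\beta_j(t)$ are nondecreasing in time and in their index. Also $M_{ij}$ is nondecreasing in both indices. Hence $u_{ij}$ and $w_{ij}$ are nondecreasing in both indices, and
$$-a\le u_{ij}\le T-b,\qquad a'\le w_{ij}\le T+b'.\tag{4.3}$$

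Fix a parity, to be chosen later. Round $u_{ij}$ and $w_{ij}$ down to integers $U_{ij}$ and $W_{ij}$ of that parity.

**Lemma 4.7.** *For all $i,j$ there is a pair $(x,t)$ with $0\le t<T$ that is visited*

1. *by $\rho_i$ and $\beta_j$;*
2. *by $\rho_{i+1}$, if $i<p$ and $U_{i+1,j}=U_{ij}$;*
3. *by $\beta_{j+1}$, if $j<q$ and $W_{i,j+1}=W_{ij}$.*

*Proof.* Write $M=M_{ij}$, and define integers $x,t$ by $t-x=U_{ij}$ and $t+x=W_{ij}$. The difference $\rho_i(M)-\beta_j(M)$ is $0$ or $1$.

If it is $0$, then $u_{ij}\equiv w_{ij}$. So $x=\rho_i(M)=\beta_j(M)$ and $t\in\{M-1,M\}$. Here $M<T$, because $b'<b$.

If it is $1$, the labels exchanged two adjacent columns $y,y+1$ in step $M$. Exactly one of $u_{ij}=M-y-1$ and $w_{ij}=M+y$ is changed by the rounding. So $t=M-1$ and $x\in\{y,y+1\}$. This proves (1) in both cases.

For (2), note that $\rho_{i+1}\le\rho_i=x$ at one of the times $t,t+1$. It suffices to show that $\rho_{i+1}\ge x$ at one of them. If $M_{i+1,j}\ge t+1$, then
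$$t+1-\rho_{i+1}(t+1)\le u_{i+1,j}\le U_{ij}+1=t-x+1,$$
so $\rho_{i+1}(t+1)\ge x$. Otherwise $M_{i+1,j}=M=t$. This happens only in the first case above, and then $\rho_{i+1}(t)\ge\beta_j(t)=x$. Part (3) is symmetric. ∎

**Lemma 4.8.** *Let $P=b-a+2(p-1)$ and $Q=a'-b'+2(q-1)$. If $h=2$, then $T\ge\max(P,Q)$. If $h=3$, then $T\ge\min(P,Q)$.*

*Proof.* *Case $h=2$.* Lemmas 4.6 and 4.7 give $U_{i+1,1}\ge U_{i1}+2$ for all $i<p$. Choose the parity of $a$, so that $U_{11}\ge-a$. By (4.3),
$$T-b\ge U_{p1}\ge-a+2(p-1).$$
Thus $T\ge P$, and by symmetry $T\ge Q$.

*Case $h=3$.* We cannot have both $u_{11}=-a$ and $w_{11}=a'$. That would mean that one agent moved right from $a$, and another moved left from $a'$, in each of the first $M_{11}$ steps. Both would have stayed in row $1$, where they can neither meet nor pass.

So at least one of the inequalities $u_{11}\ge-a$ and $w_{11}\ge a'$ is strict. We can therefore choose the parity so that both $U_{11}\ge-a$ and $W_{11}\ge a'$.

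For $i<p$ and $j<q$, Lemmas 4.6 and 4.7 show that
$$U_{i+1,j}\ge U_{ij}+2\quad\text{or}\quad W_{i,j+1}\ge W_{ij}+2.$$
Start at $(i,j)=(1,1)$. Increase $i$ if the first inequality holds, and increase $j$ otherwise. Stop when $i=p$ or $j=q$. Neither $U$ nor $W$ decreases along the way. If $i=p$, then $U$ has grown by at least $2(p-1)$, and (4.3) gives $T\ge P$. If $j=q$, we get $T\ge Q$ in the same way. ∎

**Corollary 4.9.** *For every pattern and every $h\ge2$, $\mathrm{OPT}_h\ge F_h$.*

*Proof.* Suppose a color has $S$ agents starting in columns $\le c$, and $G$ target columns $\le\theta$. It contributes exactly $(S-G)^+$ agents to $R(c,\theta)$. In any successful schedule, at least that many of the $S$ agents end to the right of $\theta$. So at least $r(c,\theta)$ agents travel from columns $\le c$ to columns $>\theta$. Likewise, at least $\ell(c,\theta)$ travel from columns $>c$ to columns $\le\theta$.

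Taking $(c,\theta)=(s(A),g(A)-1)$ or $(s(A)-1,g(A))$ gives $\mathrm{OPT}_h\ge d$. For an opposed pair $(X,Y)$, we obtain the two groups of Lemma 4.8 with
$$p=|X|,\quad a=\max_X s,\quad b=\min_X g,\qquad q=|Y|,\quad a'=\min_Y s,\quad b'=\max_Y g.$$
Then $P=f^+(X)$ and $Q=f^-(Y)$. ∎

**Observation 4.10.** *For red-blue sorting, Corollary 4.9 also holds under the convention of [1]. There the blue agents need only fill a prefix of the columns and the red agents a disjoint suffix, possibly with several agents per column.*

*Proof.* In every opposed pair, $X$ is red and $Y$ is blue. Agents with $g>s$ are red, and agents with $g<s$ are blue. So the proof above needs the rightward count only for red agents and the leftward count only for blue ones.

If a red agent ends in a column $\le\theta$, then every column $>\theta$ contains a red agent. Hence the number of red agents ending in columns $\le\theta$ is still at most the number of red target columns there. Blue agents are symmetric. ∎

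## 5. Near-optimal algorithm for two rows

We now prove the upper bound in Theorem 4.4(a). We first reduce the problem to one dimension.

**Definition 5.1.** A *line schedule* of $K$ rounds assigns a column to every agent at times $0,\dots,K$. At each time the columns are distinct. In round $t$, which leads from time $t$ to time $t+1$, each agent's column changes by at most $1$.

Agents in a line schedule may exchange columns or follow directly behind one another.

**Lemma 5.2.** *Suppose the agents occupy their initial columns within two adjacent rows, on cells $(x,y)$ that all have the same parity of $x+y$. Then a line schedule of $K$ rounds can be executed within these rows in $K$ steps.*

*Proof.* An agent whose column changes moves horizontally. Every other agent moves to the other row. All agents move in every step, so at each time they occupy cells of a single parity. The cells they enter have the opposite parity and are therefore empty. These cells lie in distinct columns. ∎

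Our line schedule uses odd-even transposition sort, started at different times in different places. Suppose each column holds one *token*, and the goals of the tokens are a permutation of the columns. *Edge* $c$ joins columns $c$ and $c+1$, and has an integer *opening time* $o_c\ge0$. In each round $t\ge o_c$ with $t\equiv c$, the edge exchanges its two tokens if their goals are out of order. Define $\hat r$ and $\hat\ell$ like $r$ and $\ell$, but for the initial arrangement of the tokens.

**Lemma 5.3.** *Suppose that $o_c+\hat r(c,\theta)+\hat\ell(c,\theta)\le K$ whenever $\hat r(c,\theta)$ and $\hat\ell(c,\theta)$ are both positive. Then every token is at its goal at time $K$.*

*Proof.* Fix $\theta$. Call a token *high* if its goal exceeds $\theta$, and *low* otherwise. At each time, number the high tokens from the right and the low tokens from the left. The $i$th high position never moves left, and the $j$th low position never moves right.

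Call $(i,j)$ an *inversion* if high token $i$ starts to the left of low token $j$. These two become adjacent as soon as those of $(i-1,j)$ and $(i,j-1)$ that are inversions have been exchanged. Counting the tokens to their left shows that they then lie on edge $c(i,j)=m-\theta-i+j$.

Let $T_{ij}$ be the round in which they are exchanged. The two preceding exchanges use edges of the opposite parity. So either $T_{ij}$ is one more than the round of a preceding exchange, or $T_{ij}\le o_{c(i,j)}+1$. Tracing back, we reach an inversion $(i_0,j_0)$, with edge $c=c(i_0,j_0)$, such that
$$T_{ij}\le o_c+1+(i-i_0)+(j-j_0).$$

Just before $(i_0,j_0)$ is exchanged, high tokens $i_0,\dots,i$ are in columns $\le c$, and low tokens $j_0,\dots,j$ are in columns $>c$. This was therefore also true initially. So $\hat r(c,\theta)\ge i-i_0+1$ and $\hat\ell(c,\theta)\ge j-j_0+1$, which gives $T_{ij}+1\le K$. Thus at time $K$, for every $\theta$, all low tokens precede all high tokens. ∎

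Treating the empty columns as extra tokens is too slow by itself, since one such token may have to pass through a long block of agents. We therefore let the agents first walk to suitable intermediate columns.

List the agents from left to right as $A_1,\dots,A_n$, and write $s_i=s(A_i)$. Let $\sigma_i=s_i-i$, the number of empty columns to the left of $A_i$. Let $\tau_i$ be the number of non-target columns to the left of $g(A_i)$. Define
$$\lambda_i=\min_{j\ge i}\tau_j,\qquad \mu_i=\max_{j\le i}\tau_j,\qquad \sigma_i'=\operatorname{median}(\lambda_i,\sigma_i,\mu_i),\qquad p_i=i+\sigma_i'.$$
Since $\lambda_i\le\mu_i$, the value $\sigma'_i$ is the point of $[\lambda_i,\mu_i]$ nearest to $\sigma_i$. The sequences $\lambda,\sigma,\mu$ are nondecreasing and lie in $[0,m-n]$. Hence $1\le p_1<\dots<p_n\le m$.

> **Algorithm 5.1 (line schedule).**
>
> 1. From time $0$, agent $A_i$ *walks* from $s_i$ to $p_i$, one column per round.
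> 2. Let $o_c$ be the largest $|x-s_i|$ over all $i$ and all $x\in\{c,c+1\}$ that lie between $s_i$ and $p_i$ inclusive. If there are none, let $o_c=0$.
> 3. Place a token with goal $g(A_i)$ in each column $p_i$. Place *blank* tokens in the other columns, and give them the non-target columns as goals, in left-to-right order.
> 4. From time $0$, run the odd-even process on the tokens with opening times $o_c$. When its walk ends, $A_i$ follows its token.

**Lemma 5.4.** *Algorithm 5.1 defines a line schedule, and every walk lasts at most $d$ rounds.*

*Proof.* No edge at $p_i$ opens before $A_i$ arrives, so $A_i$ finds its token there.

Extend each walk by letting it rest at $p_i$. Its position at time $t$ is $\operatorname{median}(s_i-t,p_i,s_i+t)$, which is strictly increasing in $i$. So extended walks never coincide. Tokens never coincide either.

Suppose a walking agent is in column $x$ at time $t$. No edge at $x$ has acted in an earlier round, so $x$ still holds its original token. If another agent were already following that token, its extended walk would also be at $x$, which is impossible. Hence the agents' columns are always distinct.

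For the length of the walks, assume by symmetry that $p_i>s_i$, so that $\sigma'_i=\lambda_i$. At least $n-i+1$ target columns have $\lambda_i$ or more non-target columns to their left. So the $i$th target column is at least $i+\lambda_i=p_i$. One of $A_1,\dots,A_i$ therefore has its goal at or beyond $p_i$, and $d\ge p_i-s_i$. ∎

**Lemma 5.5.** *The tokens and opening times of Algorithm 5.1 satisfy the hypothesis of Lemma 5.3 with $K=F_2+1$.*

*Proof.* Fix $(c,\theta)$ with $\hat r,\hat\ell\ge1$. Let $a$ be the number of indices with $p_i\le c$, and let $b$ be the number of target columns $\le\theta$. Put $e=c-a$ and $\eta=\theta-b$. Let
$$X=\{A_i:i\le a,\ g(A_i)>\theta\},\qquad Y=\{A_i:i>a,\ g(A_i)\le\theta\}.$$
Then $|X|-|Y|=a-b$, and
$$\hat r=|X|+(e-\eta)^+,\qquad \hat\ell=|Y|+(\eta-e)^+.$$

If $g(A_i)>\theta$, then $\tau_i\ge\eta$. Otherwise $\tau_i\le\eta$. Using also $\max_X s\le a+\sigma_a$ and $\min_Y s\ge a+1+\sigma_{a+1}$, we get
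$$X\ne\varnothing\ \Longrightarrow\ \mu_a\ge\eta\ \text{ and }\ f^+(X)+1\ge|X|+|Y|+\eta-\sigma_a,\tag{5.1}$$
$$Y\ne\varnothing\ \Longrightarrow\ \lambda_{a+1}\le\eta\ \text{ and }\ f^-(Y)+1\ge|X|+|Y|+\sigma_{a+1}-\eta.\tag{5.2}$$

We claim that one of the following holds.

- (i) $o_c=0$ and $\sigma_a\le e\le\sigma_{a+1}$, omitting an inequality if its agent does not exist.
- (ii) $o_c\le e-\sigma_i$ and $e\le\lambda_i$, for some $i\in\{a,a+1\}$.
- (iii) $o_c\le\sigma_i-e$ and $e\ge\mu_i$, for some $i\in\{a,a+1\}$.

If $\sigma_a>e$, then $p_a\le c<s_a$. If $\sigma_{a+1}<e$, then $s_{a+1}<c+1\le p_{a+1}$. Either forces $o_c>0$, so $o_c=0$ implies (i).

Now suppose $o_c=x-s_j>0$ is attained by a rightward walk, with $x\in\{c,c+1\}$ and $x\le p_j$. If $j\le a$, then $j=a$ and $x=p_a=c$, and we take $i=a$. If $j>a$, then $o_c\le c+1-s_{a+1}$, and we take $i=a+1$. In both cases $0<o_c\le e-\sigma_i$ and $e\le\sigma'_i$. So $\sigma'_i>\sigma_i$, which means $\sigma_i'=\lambda_i$, and (ii) holds. A leftward walk gives (iii) symmetrically. This proves the claim.

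*Case 1: $X$ and $Y$ are nonempty.* They are opposed, so by (5.1) and (5.2) it suffices to show
$$o_c+|\eta-e|\le\max(\eta-\sigma_a,\ \sigma_{a+1}-\eta).$$
Under (i) this is immediate. Under (ii), $e\le\lambda_{a+1}\le\eta$, so the left side is at most $\eta-\sigma_a$. Under (iii), $e\ge\mu_a\ge\eta$, so it is at most $\sigma_{a+1}-\eta$.

*Case 2: $Y$ is empty.* Since $\hat\ell\ge1$, we have $\eta>e$. Since $\hat r\ge1$, the set $X$ is then nonempty. Every $i>a$ has $\tau_i\ge\eta$, while $\lambda_a\le\sigma'_a\le e<\eta$. Hence $\tau_a<\eta$, and so $g(A_a)\le\theta$. It follows that $(X,\{A_a\})$ is opposed.

Alternative (iii) is impossible, because $\mu_a\ge\eta>e$. Both (i) and (ii) give $o_c\le e-\sigma_a$. By (5.1),
$$o_c+\hat r+\hat\ell\le|X|+\eta-\sigma_a\le f^+(X)+1\le F_2+1.$$

*Case 3: $X$ is empty.* This is the mirror image of Case 2. ∎

**Theorem 5.6.** *Every pattern is achieved by a line schedule of $F_2+1$ rounds. Consequently $\mathrm{OPT}_2\le F_2+2$.*

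*Proof.* By Lemmas 5.3–5.5, at time $F_2+1$ all walks have ended and all tokens are at their goals. To execute the schedule, spend one step raising the agents in odd columns to row $2$, and then apply Lemma 5.2. ∎

## 6. More than two rows

The case of four or more rows follows quickly from the previous section, so we begin with it.

**Proposition 6.1.** *For every pattern and every $h\ge4$, $\mathrm{OPT}_h\le d+3$.*

*Proof.* Split the agents into two classes by the parity of their initial column. Treat each class as a separate instance in which every agent has its own color and keeps its goal.

If $X$ lies in one class and $A$ is its leftmost member, then $s(A)\le\max_X s-2(|X|-1)$. So $f^+(X)\le g(A)-s(A)\le d$. The same bound holds for $f^-$. By Theorem 5.6, each class has a line schedule of at most $d+1$ rounds.

Spend two steps raising one class to row $3$. Lemma 5.2 then executes the two schedules in parallel, in rows $1,2$ and rows $3,4$. ∎

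We turn to three rows and a packed pattern. The idea is to run odd-even sorting with one extra lane, which leads left in one part of the grid and right in the other. We first find where to divide the grid.

Let $K=F_3+1$. By (4.2), $d<K\le m$. Call an agent *right-packed* if some non-target column lies to the left of its goal, and *left-packed* otherwise. Every right-packed goal exceeds every left-packed goal. Because the pattern is packed, an agent with a non-target column to the right of its goal is left-packed.

**Lemma 6.2.** *There is an $\alpha\in\{0,\dots,m\}$ such that*

1. *$f^+(X)<K$ for every nonempty set $X$ of right-packed agents starting in columns $\le\alpha$;*
2. *$f^-(Y)<K$ for every nonempty set $Y$ of left-packed agents starting in columns $>\alpha$.*

*Proof.* Take the largest $\alpha$ satisfying (1). If $\alpha=m$, then (2) is vacuous. Otherwise some set $X$ of right-packed agents has $\max_X s=\alpha+1$ and $f^+(X)>F_3$. Any $Y$ as in (2) then starts strictly to the right of column $\alpha+1$. So $(X,Y)$ is opposed, and $f^-(Y)\le F_3$ by the definition of $F_3$. ∎

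Add two fictitious columns $0$ and $m+1$, called *sinks*. Nothing ever leaves a sink. In round $t=0,\dots,K-1$, the *blocks* are the pairs $\{x,x+1\}$ with $0\le x\le m$ and $x-t\equiv\alpha+1$. In each round, every real column belongs to exactly one block.

**Definition 6.3.** *Carriers* are imaginary particles of two kinds.

1. One *regular* carrier starts in each real column. In each round, the two regular carriers of a block exchange columns. If the block contains a sink, its one regular carrier stays in place.
2. A rightward *express* carrier starts in each real column $x>\alpha$ with $x\equiv\alpha+1$. A leftward one starts in each real column $x\le\alpha$ with $x\equiv\alpha$. Each advances one column per round until it reaches a sink.

Every carrier moves within its current block. Define $r^*$ and $\ell^*$ like $r$ and $\ell$, but for the carriers, taking their columns after $K$ rounds as their goals.

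**Lemma 6.4.** *For all $0\le c,\theta\le m$, we have $r(c,\theta)\le r^*(c,\theta)$ and $\ell(c,\theta)\le\ell^*(c,\theta)$.*

*Proof.* We prove the first inequality. The second is its mirror image, with Lemma 6.2(2) in place of (1).

Let $N(y,z]$ count the integers in $(y,z]$ that are congruent to $\alpha+1$. Since $2N(y,z]\ge z-y-1$, for every $c'$ we have
$$r(c',\theta)>N(\theta-K,c']\ \Longrightarrow\ f^+(R(c',\theta))\ge\theta-c'+2r(c',\theta)-1\ge K.\tag{6.1}$$

Let $r^0$ be the contribution of the regular carriers to $r^*(c,\theta)$. They end in distinct real columns, so $r^0\ge c-\theta$. We claim that also
$$r^0\ge\min\{c,\ m-\theta,\ N(\theta-K,c]\}.\tag{6.2}$$

Give the regular carrier starting in column $x$ the index $z=x$ if $x\equiv\alpha+1$, and $z=1-x$ otherwise. The indices are exactly the integers in $(-m,m]$ congruent to $\alpha+1$. After $t\le m$ rounds the carrier is in column $\varphi(z+t)$, where
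$$\varphi(y)=\begin{cases}1-y,&y\le0,\\ y,&1\le y\le m,\\ 2m+1-y,&y>m.\end{cases}$$
So it counts toward $r^0$ if $z\in(-c,c]\cap(\theta-K,\,2m-\theta-K]$. This intersection is one of
$$(-c,c],\qquad(\theta-K,\,2m-\theta-K],\qquad(\theta-K,\,c],\qquad(-c,\,2m-\theta-K].$$
The first three have counts $c$, $m-\theta$ and $N(\theta-K,c]$. The last has length at least $c+m-\theta$, since $K\le m$, so its count is at least $\min(c,m-\theta)$. This proves (6.2).

Write $r=r(c,\theta)$ and $\ell=\ell(c,\theta)$. We may assume $r>r^0$. Since $r\le\min(c,m-\theta)$, (6.2) gives
$$r>r^0\ge N(\theta-K,c].\tag{6.3}$$

We next show that $r-\ell>c-\theta$. If $\ell=0$, this follows from $r>r^0\ge c-\theta$. Otherwise $R(c,\theta)$ and $L(c,\theta)$ are opposed, and $f^+(R(c,\theta))>F_3$ by (6.1). So $f^-(L(c,\theta))\le F_3$. Then (4.1) and (6.1) give
$$c-\theta+2\ell-1\le F_3<\theta-c+2r-1,$$
as required.

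Now $r-\ell$ is the number of agents starting in columns $\le c$, minus the number of target columns $\le\theta$. Hence some column $\le\theta$ is not a target, and every agent with goal $>\theta$ is right-packed.

By Lemma 6.2(1) and (6.1), $r(c',\theta)\le N(\theta-K,c']$ for all $c'\le\alpha$. In view of (6.3), this forces $c>\alpha$. It also shows that at most $N(\theta-K,\alpha]$ agents of $R(c,\theta)$ start in columns $\le\alpha$.

Put $v=\max(\alpha,\theta-K)$. Each remaining agent of $R(c,\theta)$ starts in a column $x\in(\alpha,c]$ with $x\ge\theta+1-d\ge\theta-K+2$. Whichever of $x$ and $x-1$ is congruent to $\alpha+1$ lies in $(v,c]$. So there are at most $2N(v,c]$ such agents, and
$$r\le N(\theta-K,\alpha]+2N(v,c]=N(\theta-K,c]+N(v,c]\le r^0+N(v,c].$$
The $N(v,c]$ express carriers starting in $(v,c]$ all end to the right of $\theta$. The right side is therefore at most $r^*(c,\theta)$. ∎

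The lemma says that the carriers provide enough transport for every pair $(c,\theta)$. We now let the agents use it greedily.

> **Algorithm 6.1 (column movements on three rows).**
>
> 1. Make each agent a token. Add blank tokens until every column holds as many tokens as carriers.
> 2. Give goals to the blanks so that the multiset of all goals equals the multiset of final carrier columns, sinks included. Assign these goals to the blanks in nondecreasing order from left to right.
> 3. In each of the $K$ rounds, every block pools the tokens in its real columns. It divides them between its two columns in the same numbers as the carriers, sending the largest goals to the right.

Steps 1 and 2 are possible because every real column holds a regular carrier at both the start and the end.

**Lemma 6.5.** *After Algorithm 6.1, every token is at its goal. In particular, no agent enters a sink.*

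*Proof.* Fix $\theta\in\{0,\dots,m\}$. For $0\le c\le m$, let $H_t(c)$ count the tokens with goal $>\theta$ that are in columns $\le c$ at time $t$. Define $H_t^*(c)$ in the same way for the carriers. We show by induction that $H_t\le H^*_t$.

Let $\hat r$ and $\hat\ell$ be the counts for $(c,\theta)$ over all tokens at time $0$. Tokens and carriers have the same multisets of starts and goals, so $\hat r-\hat\ell=r^*-\ell^*$. The blanks' goals are in order, so blanks cannot contribute to both $\hat r$ and $\hat\ell$. Thus $\hat r=r$ or $\hat\ell=\ell$. In either case Lemma 6.4 gives $\hat r\le r^*$, that is, $H_0(c)\le H_0^*(c)$.

If $\{c,c+1\}$ is not a block in round $t$, neither count at $c$ changes. Otherwise, suppose the block gives $q$ of its pooled tokens to its right column. Put $c^-=\max(c-1,0)$ and $c^+=\min(c+1,m)$. Then
$$H_{t+1}(c)=\max\{H_t(c^-),\,H_t(c^+)-q\}\le\max\{H^*_t(c^-),\,H^*_t(c^+)-q\}\le H^*_{t+1}(c).$$
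The equality holds because the largest goals go right. The last inequality holds for any division of the carriers. This completes the induction.

Hence $H_K(\theta)\le H_K^*(\theta)=0$ for every $\theta$, so no token ends to the left of its goal. Final columns and goals agree as multisets, so every token is at its goal. ∎

**Theorem 6.6.** *For every packed pattern, $\mathrm{OPT}_3\le F_3+3$.*

*Proof.* We execute Algorithm 6.1 on the grid, moving the blanks only on paper.

Call the block $\{x,x+1\}$ of round $t$ a *right block* if $x-t>\alpha$, and a *left block* otherwise. The *wide* column is the left column of a right block, or the right column of a left block. The other column is *narrow*.

An express carrier that has not reached a sink begins each round in a wide column and ends it in the narrow one. So a real narrow column begins the round with one token. A real wide column begins with one or two tokens and ends with exactly one, which we call the *chosen* token.

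Call a block *ready* if the token of its narrow column is in row $2$, and the tokens of its wide column are in distinct outer rows, that is, rows $1$ and $3$. Sinks are ignored here. A ready block performs its round in one step, as follows.

- If the chosen token is in the narrow column, every token moves horizontally to the other column.
- If the chosen token is in the wide column, in row $y$, it moves to row $2$. The token of the narrow column, if any, moves vertically to row $y$. The other token of the wide column, if any, moves horizontally in row $4-y$.
- If the wide column is a sink, the single token moves from row $2$ to row $1$.

In each case the cells entered are distinct and empty. Afterwards the chosen token is in row $2$, and the other tokens are in distinct outer rows.

A column alternates between being the left and the right member of its block. While its blocks keep the same type, it therefore alternates between wide and narrow. The moves above then leave its tokens in the rows required for the next round.

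Between consecutive blocks of a column, $x-t$ stays the same or decreases by $2$. So the type changes at most once, from right to left. At that change the column is wide twice in succession. It holds a single token, in row $2$, and needs one additional step to move that token to row $1$.

The timing is as follows. In step $1$, the agents in narrow columns move to row $2$. With the blanks suitably placed, all blocks of round $0$ are then ready. We execute the right blocks of round $t$ in step $t+2$, and the left blocks of round $t$ in step $t+3$. Each column takes part in its rounds in order, and has a free step exactly when its type changes. Operations in the same step involve disjoint columns. By Lemma 6.5, the pattern is achieved by time $K+2=F_3+3$. ∎

**Proposition 6.7.** *There is a sorting instance with $\mathrm{OPT}_2=F_2+2$. There is also one with $\mathrm{OPT}_h=d+3$ for every $h\ge4$.*

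*Proof.* Take $m=3$ and the row $3,2,1$. Then $d=2$, so $F_2=2$ by (4.2). No horizontal move is possible in step $1$. To finish in three steps, both outer agents must therefore enter column $2$ in step $2$. Then three agents visit $(2,1)$, contradicting Observation 4.5.

Next take the full row $a+1,\dots,2a,1,\dots,a$, with $a\ge4$. Every agent must travel $d=a$ columns. A schedule of at most $a+2$ steps allows each agent at most two vertical moves, so it uses only three rows. The two halves are opposed, with $f^+=f^-=2a-1>a+2$. This contradicts Corollary 4.9. ∎

All our constructions take polynomial time. Theorem 4.4 now follows from Corollary 4.9, Theorems 5.6 and 6.6, and Propositions 6.1 and 6.7. We close the section by evaluating the bounds in two cases.

For a red agent $A$, let $f(A)$ be the number of non-red columns to its right plus the number of red agents to its left, as in [1]. Define $f$ symmetrically for blue agents. Let $f_R$ and $f_B$ be the maxima of $f$ over the two colors, so that $f_{max}=\max(f_R,f_B)$.

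**Corollary 6.8.** *For normal red-blue configurations,*
$$F_2=\max(f_R,f_B),\qquad F_3=\max\{d,\ \min(f_R,f_B)\}.$$

*Proof.* If $X$ is a red set with rightmost member $A$, then $f^+(X)\le g(A)-s(A)+|X|-1\le f(A)$. Equality holds when $X$ contains every red agent up to $A$. Blue sets are symmetric. By normality, every nonempty set of one color belongs to an opposed pair. Since $d\le f_{max}$, the first formula follows.

For the second, we need a red agent to the left of a blue agent, both with $f\ge\min(f_R,f_B)$. We follow the argument of [1, Lemma 4.13]. Let $A$ and $B$ attain $f_R$ and $f_B$. If $A$ is to the left of $B$, we are done.

Otherwise, suppose there are $y$ red and $z$ blue agents between them. Let $A'$ be the nearest red agent to the left of $B$, and let $B'$ be the nearest blue agent to the right of $A$. Counting gives $f(A')\ge f(A)+z-y$ and $f(B')\ge f(B)+y-z$. So one of the pairs $(A',B)$ and $(A,B')$ has the required property. ∎

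**Corollary 6.9.** *If the bottom row is full, then $F_3=F_2$. Hence $\mathrm{OPT}_2\le\mathrm{OPT}_3+2$, for any number of colors.*

*Proof.* Let $(X,Y)$ be opposed, and put $c=\max_X s$ and $\theta=\min_X g-1$. Then $X\subseteq R(c,\theta)$ and $Y\subseteq L(c,\theta)$. In a full row, $r(c,\theta)-\ell(c,\theta)=c-\theta$. So the two right sides in (4.1) are equal, and both are at least $f^+(X)$. Thus $F_3\ge f^+(X)$, and by symmetry $F_3\ge f^-(Y)$. This gives $F_3=F_2$, and Theorem 4.4 gives the rest. ∎

## 7. Discussion

For agents that start on the bottom row, we determined the optimal sorting time within three steps, for all numbers of rows and colors. The formulas show when extra space helps. A third row saves at most two steps when the initial row is full. All rows beyond the fourth together save at most three steps on any instance.

Our algorithms are centralized. On two rows, however, full and normal configurations with any number of colors can be sorted by a local rule with the same guarantee, provided each agent knows the parity of its initial column (Appendix A).

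The following questions remain open.

1. Can $\mathrm{OPT}_h$ be computed exactly in polynomial time?
2. Does Theorem 4.4(b) hold for patterns that are not packed? Can its constant be lowered to $2$?
3. What is the optimal makespan when agents start on arbitrary rows, with several in one column? This part of the question raised in [1] is not covered here.

## Appendix A. A distributed rule for two rows

Consider sorting on two rows, with colors $1,\dots,j$ going to the left end and the others to the right end. Call the configuration *normal* if the leftmost agent has color $>j$ and the rightmost has color $\le j$. The *value* of a column is the color of its agent, or $j+\frac12$ if it is empty.

> **Algorithm A.1 (run by each agent).** In the first step, move up if your column is odd. In every later step:
>
> - In row $1$, move right if there is a next column on the right and its value is smaller than your color. Otherwise move up.
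> - In row $2$, move left if there is a next column on the left and its value is larger than your color. Otherwise move down.

**Proposition A.1.** *If the bottom row is full or the configuration is normal, Algorithm A.1 achieves the sorted pattern within $F_2+2\le\mathrm{OPT}_2+2$ steps.*

*Proof.* In both cases $\lambda_i=0$ and $\mu_i=m-n$ for all $i$. So in Algorithm 5.1 nobody walks, and all opening times are $0$.

Give the blanks the color $j+\frac12$. Tokens of equal color start in the order of their goals and are never exchanged. Comparing goals therefore produces the same exchanges as comparing colors.

In the execution of Theorem 5.6, an agent in column $x$ begins round $t$ in row $1$ exactly when $x\equiv t$. This is exactly when the edge on its right, if there is one, acts. That execution is therefore Algorithm A.1. ∎
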